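# Minimax Regret of Multi-Class Supervised Novelty Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the regret of large-scale Supervised Novelty Detection (SND), a multi-class SVM with a coupling term between classes. The convergence theorem of Jumutc and Suykens bounds the regret after $T$ rounds by a multiple of $\ln(T)/\lambda$, where $\lambda$ is the regularization parameter. This bound is vacuous under the usual SVM scaling $\lambda\asymp1/T$. We determine the minimax regret up to universal constants, simultaneously in $T$, $\lambda$, the dimension $d\ge2$, the number of classes and the coupling parameter. The answer contains a new regime of order $(dT/\lambda)^{1/3}$, with no logarithmic factor. First we construct stable surrogates of the cumulative loss of one class. One uses nested Gaussian smoothing. Another adds a log-determinant to the SVM dual and also applies to kernels. Next we combine the classes in one online algorithm. Finally we prove a matching lower bound with independent examples and one-vs-rest labels.**

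***Index Terms*—Novelty detection, multi-class SVM, Pegasos, hinge loss, minimax regret.**

## I. Introduction

Support vector machines for large datasets are often trained online, from a few examples at a time. Jumutc and Suykens [1] adapted the Pegasos solver [2] to Supervised Novelty Detection and bounded its average regret by a multiple of $\ln(T)/(\lambda T)$. This order is optimal for general strongly convex losses [3], [4]. However, one pass over $T$ examples with an SVM trade-off constant $C$ corresponds to $\lambda=1/(CT)$, and then the bound does not tend to zero. Is this loss caused by the problem or by the method? Does it help that the feature space has a fixed size, as in [1]? How do the number of classes and their coupling enter?

In this paper we answer these questions. Suppose there are $n_c$ classes, the coupling parameter is $\gamma$, and the inputs lie in a ball of radius $R$ in $\mathbb R^d$, $d\ge2$. Throughout the range $\gamma>n_c-1$ considered in [1], we show that the minimax regret is, up to universal constants,

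$$\frac{n_c}{a}\,\ln\Big(1+\min\big\{T,\;aT,\;(a^2dT)^{1/3}\big\}\Big),\qquad a=\frac{\lambda(\gamma-1)}{R^2}. \tag{1}$$

The upper bound holds for every $\gamma>1$. With the other parameters fixed, $\lambda=1/T$ gives regret $\Theta(T^{2/3})$ in place of $O(T\ln T)$. Moreover, vanishing average regret is attainable if and only if $\lambda T^2\to\infty$.

Section II states the problem and compares Eq.(1) with earlier bounds. Section III treats a single class. Section IV gives the multi-class algorithm and its analysis. Section V proves the lower bound, and Section VI concludes.

## II. Problem statement and related work

### A. Problem statement

An example is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le R$ and $y\in\{-1,1\}^{n_c}$, where $n_c\ge2$. As in [1], biases are absorbed into the weights $w=(w_1,\dots,w_{n_c})$. In round $t$ the learner chooses $w^{(t)}$ and then receives an arbitrary multiset $\mathcal A_t$ of $m$ examples. The instantaneous objective of [1] is

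$$f_t(w)=r(w)+\sum_{i=1}^{n_c}\ell_{t,i}(w_i),\qquad \ell_{t,i}(v)=\frac1m\sum_{(x,y)\in\mathcal A_t}\big(1-y_i\langle v,x\rangle\big)_+ ,$$

$$r(w)=\frac\lambda2w^T\Gamma w=\frac\mu2\|w\|^2+\frac\lambda2\Big\|\sum_iw_i\Big\|^2,\qquad \mu=\lambda(\gamma-1).$$

Here $\Gamma$ has diagonal blocks $\gamma I$ and off-diagonal blocks $I$. Write $F_t^*=\min_w\sum_{s\le t}f_s(w)$. The regret against the best fixed vector is

$$\mathcal R_T=\sum_{t=1}^Tf_t(w^{(t)})-F_T^* .$$

Theorem 1 of [1], read with a fixed comparator as in its proof, gives for $T\ge3$ and $\gamma>n_c-1$ the regret bound

$$\frac{c^2\ln T}{\lambda},\qquad c=\sqrt{\lambda n_c(\gamma+n_c-1)}+n_cR. \tag{2}$$

We keep this objective and add no assumption on the data. We do change the algorithm.

### B. Difference with other regret bounds

For $\mu$-strongly convex losses with gradients bounded by $G$, the minimax regret has order $G^2\ln(T)/\mu$ [3], [4], and following the leader attains it [5]. With independent examples, averaging [6] or special step sizes [7] remove the logarithm from the optimization error. The resulting bound $G^2/(\mu T)$ is still constant when $\lambda\asymp1/T$. Recent extensions to moving comparators [8] contain a factor $T^{1/3}$, but there it accounts for the comparator's motion.

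Dimension-free bounds that exploit nonnegativity of the loss are known under smoothness [9], which the hinge loss lacks. One can instead run exponential weights on a net and use its small-loss bound [10, Ch. 2]. For $\lambda=1/T$ the losses on the relevant ball have range $O(\sqrt T)$, which gives $O(T^{3/4}\sqrt{d\ln T})$. This is the best bound we know how to obtain directly from earlier results. Eq.(1) gives $O(d^{1/3}T^{2/3})$.

The closest phenomenon we know was found by Hazan, Koren and Levy [11]. They showed that norm-constrained logistic regression has polynomial regret before its logarithmic regime begins, including a $T^{1/3}$ rate in dimension one. Like theirs, our lower bound mixes examples of very different lengths.

Several of our tools have precedents. Exponential weights at several scales appear in chaining [12] and multilevel entropic regularization [13], and the recursion in Section III-B has the form of the Parisi recursion for spin glasses. We undo its quadratic smoothing by the sup-convolution of Lasry and Lions [14]. Section III-C combines the dual-ascent view of online learning [5] with a log-determinant in the spirit of Vaidya's volumetric barrier [15]. To our knowledge, Lemmas 3 and 4 and the rate in Eq.(1) are new.

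## III. Single-class case

### A. Notation

In this section $\ell_1,\dots,\ell_T:\mathbb R^d\to[0,\infty)$ are convex and $R$-Lipschitz, and $H_t=\ell_1+\dots+\ell_t$. We fix $\tau>0$ and $0<\epsilon\le1/2$.

*Definition 1:* Let $\hat H_t$ be a function determined by $\ell_1,\dots,\ell_t$, and put $P_{t,z}(v)=\hat H_t(v)+\|v-z\|^2/(2\tau)$. The sequence $(\hat H_t)$ is a *stable surrogate with error $B$* if the following hold.

- **(S1)** $H_t\le\hat H_t\le H_t+B$.
- **(S2)** $\hat H_t+\|\cdot\|^2/(2\tau)$ is convex.
- **(S3)** For all $t\ge2$, all $z$ and every minimizer $v$ of $P_{t-1,z}$,
$$\min P_{t,z}\ge P_{t-1,z}(v)+(1-\epsilon)\,\ell_t(v).$$

For $\hat H_t=H_t$, the usual argument only gives the increment $\ell_t(v)-\tau R^2/2$ in (S3). The subtracted term is paid in every round and produces the factor $1/\lambda$ in Eq.(2). A stable surrogate replaces it by a relative loss $\epsilon$ and a single payment $B$.

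### B. Gaussian surrogate

For a convex Lipschitz function $H$, numbers $\eta,\sigma>0$ and a standard Gaussian vector $Z$, define

$$\mathcal TH(z)=-\frac1\eta\ln\mathbb E\,e^{-\eta H(z+\sigma Z)}.$$

Let $\pi_z^H$ be the probability measure with density proportional to $\exp(-\eta H(v)-\|v-z\|^2/(2\sigma^2))$. The function $\mathcal TH$ is smooth and Lipschitz. For $V\sim\pi^H_z$, differentiation under the integral gives

$$\nabla\mathcal TH(z)=\mathbb E\nabla H(V)=\frac{z-\mathbb EV}{\eta\sigma^2},\qquad \nabla^2\mathcal TH(z)=\frac{I-\mathrm{Cov}(V)/\sigma^2}{\eta\sigma^2}. \tag{3}$$

We recall two classical facts.

*Lemma 1 (Prékopa [16]; Brascamp and Lieb [17]):* The function $\mathcal TH$ is convex. Under $\pi_z^H$, every square-integrable locally Lipschitz $g$ satisfies $\mathrm{Var}(g)\le\sigma^2\,\mathbb E\|\nabla g\|^2$.

*Lemma 2:* Let $H$ and $H+h$ be convex and Lipschitz, with $h$ nonnegative and $R$-Lipschitz. Then $\tilde h=\mathcal T(H+h)-\mathcal TH$ is nonnegative and $R$-Lipschitz, and

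$$\tilde h(z)\ge\Big(1-\tfrac34\eta\sigma R\Big)\int h\,d\pi_z^H .$$

*Proof:* For $s\in[0,1]$ the function $H+sh$ is convex. A subscript $s$ will refer to the measure $\pi_z^{H+sh}$. Let $X,X'$ be independent copies of $h(V)$ under this measure. Since $|X-X'|^{3/2}\le|X^{3/2}-X'^{3/2}|$, Lemma 1 gives

$$\mathbb E|X-X'|^3\le2\,\mathrm{Var}_s(h^{3/2})\le\tfrac92\sigma^2R^2\,\mathbb E_sh .$$

Also $\mathbb E|X-X'|\le2\mathbb E_sh$. By Cauchy–Schwarz,

$$\mathrm{Var}_s(h)=\tfrac12\mathbb E|X-X'|^2\le\tfrac32\sigma R\,\mathbb E_sh .$$

As $\frac d{ds}\mathbb E_sh=-\eta\mathrm{Var}_s(h)$, we obtain $\mathbb E_0h\ge\mathbb E_sh\ge(1-\frac32\eta\sigma Rs)\mathbb E_0h$. The identity $\tilde h(z)=\int_0^1\mathbb E_sh\,ds$ now gives nonnegativity and the stated inequality.

For a unit vector $e$, Cauchy–Schwarz and Lemma 1 give

$$\Big|\frac d{ds}\mathbb E_s\langle e,V\rangle\Big|=\eta\,\big|\mathrm{Cov}_s(\langle e,V\rangle,h)\big|\le\eta\sigma^2R .$$

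Hence $\|\mathbb E_1V-\mathbb E_0V\|\le\eta\sigma^2R$, and Eq.(3) yields $\|\nabla\tilde h\|\le R$. ■

We apply $\mathcal T$ at several scales. Fix an integer $J\ge0$ with $4^J\ge T$. For $0\le j\le J$ put

$$\tau_j=8^{-j}\tau_0,\qquad \sigma_j=4^{-j}\,\frac{3R\tau_0}{2\epsilon},\qquad \eta_j=\frac{\tau_j}{\sigma_j^2},\qquad s_j=\tau_j+\dots+\tau_J,$$

where $\tau_0\le\tau$ is chosen so that $s_0=\tau$. Let $\mathcal T_j$ be the operator with parameters $(\eta_j,\sigma_j)$. Define

$$\Phi^t_{J+1}=H_t,\qquad\Phi^t_j=\mathcal T_j\Phi^t_{j+1},\qquad \hat H_t(v)=\sup_z\Big\{\Phi_0^t(z)-\frac{\|v-z\|^2}{2\tau}\Big\}. \tag{4}$$

*Lemma 3:* Eq.(4) defines a stable surrogate with error $B=20\,dR^2\tau/\epsilon^2$.

*Proof:* All $\Phi_j^t$ are convex and Lipschitz by Lemma 1. We omit $t$ when it is fixed. Condition (S2) holds because $\hat H+\|\cdot\|^2/(2\tau)$ is a supremum of affine functions.

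*Lower bound in (S1).* The operator $\mathcal T_j$ is monotone, and it lowers an affine function of slope $g$ by exactly $\tau_j\|g\|^2/2$. For $g\in\partial H(v)$ we therefore have

$$\Phi_0(z)\ge H(v)+\langle g,z-v\rangle-\tau\|g\|^2/2 .$$

Taking $z=v+\tau g$ in Eq.(4) gives $\hat H(v)\ge H(v)$.

*Upper bound in (S1).* Shifting the Gaussian mean to any $z'$ and applying Jensen's inequality gives

$$\Phi_j(z)\le\mathbb E\,\Phi_{j+1}(z'+\sigma_jZ)+\frac{\|z'-z\|^2}{2\tau_j}. \tag{5}$$

We claim that $\Phi_j(z)\le H(v)+\|v-z\|^2/(2s_j)+B_j$ for all $v,z$, where

$$B_J=TR\sigma_J\sqrt d,\qquad B_j=B_{j+1}+\frac{d\sigma_j^2}{2s_{j+1}} .$$

For $j=J$, take $z'=v$ and use that $H$ is $TR$-Lipschitz. For $j<J$, insert the claim for $j+1$ into Eq.(5) and use

$$\min_{z'}\Big\{\frac{\|v-z'\|^2}{2s_{j+1}}+\frac{\|z'-z\|^2}{2\tau_j}\Big\}=\frac{\|v-z\|^2}{2s_j}.$$

Our parameters give $B_J\le2dR^2\tau/\epsilon^2$. Since $s_{j+1}\ge\tau_{j+1}$, they also give $B_j-B_{j+1}\le9\cdot2^{-j}dR^2\tau/\epsilon^2$. Thus $B_0\le B$ and $\hat H\le H+B$.

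*The minimizer of $P_{t,z}$.* We show that $\nabla^2\Phi_j\preceq I/s_j$. For $j=J$ this follows from Eq.(3). Let $j<J$ and assume the bound for $j+1$. The measure $\pi_z^{\Phi_{j+1}}$ at level $j$ has density proportional to $e^{-W}$, where $W$ is smooth, strongly convex and

$$\nabla^2W\preceq LI,\qquad L=\frac{\eta_j}{s_{j+1}}+\frac1{\sigma_j^2}=\frac{s_j}{s_{j+1}\sigma_j^2}.$$

For a unit vector $e$, integration by parts gives $\mathrm{Cov}(\langle e,V\rangle,\partial_eW)=1$ and $\mathbb E(\partial_eW)^2=\mathbb E\,\partial_e^2W\le L$. So $\mathrm{Cov}(V)\succeq I/L$. By Eq.(3), $\nabla^2\Phi_j\preceq\tau_j^{-1}(1-s_{j+1}/s_j)I=I/s_j$.

The expression maximized in Eq.(4) is therefore concave in $z$. By definition $P_{t,z}(v)\ge\Phi_0^t(z)$, with equality exactly when $z$ attains that supremum. Consequently

$$\min P_{t,z}=\Phi_0^t(z),\quad\text{attained only at } v=z-\tau\nabla\Phi_0^t(z). \tag{6}$$

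*Condition (S3).* Let $V_0=z$. Given $V_j$, draw $V_{j+1}$ from the level-$j$ measure $\pi_{V_j}^{\Phi^{t-1}_{j+1}}$. By Eq.(3), the sequence $\nabla\Phi_j^{t-1}(V_j)$, $0\le j\le J$, is a martingale, and

$$\mathbb E[V_{j+1}\mid V_j]=V_j-\tau_j\nabla\Phi_j^{t-1}(V_j).$$

Hence $\mathbb EV_{J+1}=z-\tau\nabla\Phi_0^{t-1}(z)$, which is the minimizer $v$ of $P_{t-1,z}$.

Put $h_j=\Phi_j^t-\Phi_j^{t-1}$, so that $h_{J+1}=\ell_t$. Note that $\frac34\eta_j\sigma_jR=2^{-j-1}\epsilon$. By Lemma 2 and downward induction, each $h_j$ is nonnegative and $R$-Lipschitz, and

$$h_j(V_j)\ge(1-2^{-j-1}\epsilon)\,\mathbb E[h_{j+1}(V_{j+1})\mid V_j].$$

Iterating and using convexity of $\ell_t$, we get $h_0(z)\ge(1-\epsilon)\mathbb E\ell_t(V_{J+1})\ge(1-\epsilon)\ell_t(v)$. By Eq.(6) this is (S3). ■

### C. Log-determinant surrogate

The second construction needs no integration and replaces $d$ by a data-dependent quantity. Suppose that $\ell_s(v)=(b_s+\langle g_s,v\rangle)_+$ with $\|g_s\|\le R$. Put $\beta=\epsilon/10$ and $\rho=20R^2\tau/\epsilon^2$. Define

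$$M(\alpha)=I+\frac\beta{R^2}\sum_s\alpha_s(1-\alpha_s)g_sg_s^T,$$

$$\hat H_t(v)=\max_{\alpha\in[0,1]^t}\Big\{\sum_{s\le t}\alpha_s\big(b_s+\langle g_s,v\rangle\big)+\rho\ln\det M(\alpha)\Big\}. \tag{7}$$

The added term rewards dual variables that lie strictly inside their box. Such variables can later be adjusted to absorb a new example.

*Lemma 4:* Eq.(7) defines a stable surrogate with error $B=20\,\Delta R^2\tau/\epsilon^2$, for any $\Delta\ge\ln\det(I+R^{-2}\sum_{s\le T}g_sg_s^T)$.

*Proof:* Without the determinant, the maximum in Eq.(7) equals $H_t(v)$. Since $0\le\ln\det M(\alpha)\le\Delta$, condition (S1) holds. Condition (S2) holds because $\hat H_t$ is convex.

For (S3), rescale so that $R=1$. The function $\ln\det M(\alpha)$ is concave in $\alpha$, because $\ln\det$ is monotone and concave. By the minimax theorem, $\min P_{t,z}=\max_{\alpha\in[0,1]^t}D_t(\alpha)$, where

$$D_t(\alpha)=\sum_s\alpha_s\big(b_s+\langle g_s,z\rangle\big)-\frac\tau2\Big\|\sum_s\alpha_sg_s\Big\|^2+\rho\ln\det M(\alpha).$$

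Let $\alpha$ maximize $D_{t-1}$. The unique minimizer of $P_{t-1,z}$ is then $v=z-\tau\sum_{s<t}\alpha_sg_s$. If $\ell_t(v)=0$, appending $\alpha_t=0$ proves (S3). Assume $\ell_t(v)>0$, and put

$$M=M(\alpha),\quad \hat g_s=M^{-1/2}g_s,\quad q=\|\hat g_t\|^2,$$

$$c_s=\alpha_s(1-\alpha_s),\quad \delta_s=-(1-\epsilon)\beta c_s\langle\hat g_s,\hat g_t\rangle\quad(s<t).$$

All sums below run over $s<t$ with $c_s>0$. We have $\|\hat g_s\|\le1$ for $s\le t$, and $\beta\sum c_s\hat g_s\hat g_s^T=I-M^{-1}\preceq I$. Therefore

$$|\delta_s|\le\beta c_s,\qquad\sum\frac{\delta_s^2}{c_s}\le\beta q,\qquad \sum\delta_sg_s+(1-\epsilon)g_t=(1-\epsilon)M^{-1}g_t. \tag{8}$$

Both $\alpha+\delta$ and $\alpha-\delta$ are feasible, so the derivative of $D_{t-1}$ along $\delta$ vanishes:

$$\sum\delta_s\big(b_s+\langle g_s,v\rangle\big)+\rho\beta\sum\delta_s(1-2\alpha_s)\|\hat g_s\|^2=0. \tag{9}$$

Take $\alpha'=(\alpha+\delta,\,1-\epsilon)$. Then $M^{-1/2}M(\alpha')M^{-1/2}=I+X+Y$, where

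$$X=\beta\sum\kappa_s\hat g_s\hat g_s^T,\qquad \kappa_s=\delta_s(1-2\alpha_s)-\delta_s^2,\qquad Y=\beta\epsilon(1-\epsilon)\hat g_t\hat g_t^T .$$

The map $u\mapsto u(1-u)$ is 1-Lipschitz on $[0,1]$, so $|\kappa_s|\le|\delta_s|$. It follows that $X+Y\succeq-\beta I$. By Cauchy–Schwarz and Eq.(8),

$$\|X\|_F^2=\beta\sum\kappa_s\hat g_s^TX\hat g_s\le\beta\sqrt{\beta q}\,\Big(\sum c_s\|X\hat g_s\|^2\Big)^{1/2}\le\beta\sqrt q\,\|X\|_F .$$

Also $\|Y\|_F\le\beta\sqrt q/2$, so $\|X+Y\|_F^2\le\frac94\beta^2q$. Next, $\mathrm{tr}\,Y\ge\beta\epsilon q/2$, and $\sum\delta_s^2\le\beta q/4$ because $c_s\le1/4$. The inequality $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$ now gives

$$\ln\det(I+X+Y)\ge\beta\sum\delta_s(1-2\alpha_s)\|\hat g_s\|^2+\Big(\frac{\beta\epsilon}2-\frac52\beta^2\Big)q .$$

The coefficient of $q$ equals $\epsilon^2/40=\tau/(2\rho)$. By Eq.(8), the remaining part of the dual objective changes by

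$$\sum\delta_s\big(b_s+\langle g_s,v\rangle\big)+(1-\epsilon)\ell_t(v)-\frac\tau2(1-\epsilon)^2\|M^{-1}g_t\|^2,$$

and $\|M^{-1}g_t\|^2\le q$. Adding the two changes and using Eq.(9), we obtain $D_t(\alpha')\ge D_{t-1}(\alpha)+(1-\epsilon)\ell_t(v)$. ■

## IV. Multi-class case

### A. Algorithm

Let $H_{t,i}=\sum_{s\le t}\ell_{s,i}$, and let $\hat H_{t,i}$ be its surrogate. Algorithm 1 works in epochs of doubling length. In each epoch it uses whichever of three rules has the best guarantee.

---

**Algorithm 1:** SND with stable surrogates

**Data:** $\gamma,\lambda,R,T,\Delta$

Play $w^{(1)}=0$. For each $n=1,2,4,\dots$ with $n<T$:

1. Set $n'=\min\{2n,T\}$, $\ \tau=1/(\mu n)$ and $\epsilon=\big(20\Delta/(an^2)\big)^{1/3}$.
2. Set $C_1=n$, $\ C_2=\ln(n'/n)/(2a)$ and $C_3=6\epsilon n$. Choose $k$ with the smallest $C_k$.
3. For $t=n+1,\dots,n'$, use rule $k$:
   - Rule 1: $w^{(t)}=0$.
   - Rule 2: $w^{(t)}=\arg\min_w\ t\,r(w)+\sum_iH_{t-1,i}(w_i)$.
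   - Rule 3: $w^{(t)}=\arg\min_w\ t\,r(w)+\sum_i\hat H_{t-1,i}(w_i)$.

---

Rule 3 is chosen only when $\epsilon\le1/6$, so Section III applies. Its objective is strongly convex by (S2), because $\mu t>1/\tau$.

The *Gaussian version* uses Eq.(4) and $\Delta=d$. The *log-determinant version* uses Eq.(7) and any $\Delta\ge1$, fixed in advance, such that

$$\ln\det\Big(I+\frac1{mR^2}\sum_{t\le T}\sum_{(x,y)\in\mathcal A_t}xx^T\Big)\le\Delta. \tag{10}$$

After every round, this second version replaces $\ell_{t,i}$ by the single hinge

$$v\mapsto\big(\ell_{t,i}(w_i^{(t)})+\langle g_{t,i},v-w_i^{(t)}\rangle\big)_+,\qquad g_{t,i}\in\partial\ell_{t,i}(w_i^{(t)}).$$

The new loss lies below the old one and agrees with it at $w_i^{(t)}$. It therefore suffices to bound the regret for the new losses. Cauchy–Schwarz gives $g_{t,i}g_{t,i}^T\preceq\frac1m\sum_{\mathcal A_t}xx^T$, so Lemma 4 applies with the $\Delta$ of Eq.(10).

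### B. Analysis

We can now state the main result. Write

$$\varphi(\Delta)=\min\{T,\;aT,\;(a^2\Delta T)^{1/3}\}.$$

***Theorem 1:*** Let $\lambda>0$, $\gamma>1$ and $T\ge1$, and assume $\|x\|\le R$ for all examples. Both versions of Algorithm 1 satisfy

$$\mathcal R_T\le\frac{n_cR^2}{\lambda(\gamma-1)}\,\min\Big\{7\ln\big(1+34\,\varphi(\Delta)\big),\ \frac{1+\ln T}2\Big\}. \tag{11}$$

In particular, for every sequence of batches and every $w^*$, the Gaussian version satisfies

$$\frac1T\sum_{t=1}^Tf_t(w^{(t)})\le\frac1T\sum_{t=1}^Tf_t(w^*)+238\,n_c\Big(\frac{dR^2}{\lambda(\gamma-1)T^2}\Big)^{1/3}.$$

*Proof:* In both versions the losses $\ell_{t,i}$ are nonnegative, convex and $R$-Lipschitz, with $\ell_{t,i}(0)\le1$. Thus $F_t^*$ is nondecreasing and $0\le F_t^*\le n_ct$. With $F_0^*=0$, the regret is the sum of the terms

$$f_t(w^{(t)})-(F_t^*-F_{t-1}^*).$$

We show that under rule $k$ these terms sum to at most $n_cC_k$ over an epoch.

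*Rule 1.* Each term is at most $f_t(0)\le n_c$.

*Rule 2.* The minimized function is $\mu t$-strongly convex, and its minimum is at least $F_{t-1}^*+r(w^{(t)})$. The function $w\mapsto\sum_i\ell_{t,i}(w_i)$ is $\sqrt{n_c}R$-Lipschitz. Hence

$$F_t^*\ge F_{t-1}^*+f_t(w^{(t)})+\min_{u\ge0}\Big\{\frac{\mu t}2u^2-\sqrt{n_c}Ru\Big\}.$$

Each term is therefore at most $n_c/(2at)$, and $\sum_{n<t\le n'}1/t\le\ln(n'/n)$.

*Rule 3.* By Lemmas 3 and 4, the surrogate error is $B=20\Delta/(an\epsilon^2)=\epsilon n$. Define

$$U_t=\min_w\Big\{t\,r(w)+\sum_i\hat H_{t,i}(w_i)\Big\}.$$

By (S1), $F_t^*\le U_t\le F_t^*+n_c\epsilon n$.

Fix $t$ in the epoch. The quadratic $t\,r(w)-\|w\|^2/(2\tau)$ is convex. Replacing it by its tangent at $w^{(t)}$ gives a minorant of $t\,r$ that is exact at $w^{(t)}$ and has the form

$$\underline r(w)=\text{const}+\sum_i\frac{\|w_i-z_i\|^2}{2\tau}.$$

By (S2) and the first-order optimality condition, $w^{(t)}$ also minimizes $\underline r(w)+\sum_i\hat H_{t-1,i}(w_i)$. This function separates over the classes. Applying (S3) to each class gives

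$$\begin{aligned}U_t&\ge\min_w\Big\{\underline r(w)+\sum_i\hat H_{t,i}(w_i)\Big\}\\&\ge t\,r(w^{(t)})+\sum_i\hat H_{t-1,i}(w_i^{(t)})+(1-\epsilon)\sum_i\ell_{t,i}(w_i^{(t)})\\&\ge U_{t-1}+(1-\epsilon)f_t(w^{(t)}).\end{aligned}$$

Summing over the epoch, $(1-\epsilon)\sum f_t(w^{(t)})\le F_{n'}^*-F_n^*+n_c\epsilon n$. Since $F_{n'}^*-F_n^*\le2nn_c$ and $\epsilon\le1/2$, the epoch contributes at most

$$\frac{\epsilon(F_{n'}^*-F_n^*)+n_c\epsilon n}{1-\epsilon}\le6n_c\epsilon n .$$

*Summation.* The choice $w^{(1)}=0$ obeys both rule 1 and rule 2, so round 1 contributes at most $(n_c/a)\min\{a,1/2\}$. Bounding every epoch by $n_cC_2$ proves the second bound in Eq.(11).

Write $\varphi=\varphi(\Delta)$. If $\varphi=T$, the first bound follows from the second. Otherwise $\min\{an,(a^2\Delta n)^{1/3}\}\le\varphi\,(n/T)^{1/3}$ for $n\le T$. Number the epochs backwards by $j=0,1,\dots$, so that $n\le2^{-j}T$. As $6\cdot20^{1/3}<17$, epoch $j$ contributes at most

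$$\frac{n_c}a\min\Big\{17\varphi2^{-j/3},\frac12\Big\}\le\frac{n_c}a\psi(j),\qquad\psi(s)=\frac{34\varphi2^{-s/3}}{1+34\varphi2^{-s/3}} .$$

Round 1 contributes at most $(n_c/a)\psi(0)$, because $\varphi\ge\min\{a,1\}$. The function $\psi$ is decreasing and $\psi(0)\le\ln(1+34\varphi)$. Thus

$$\frac a{n_c}\mathcal R_T\le2\psi(0)+\int_0^\infty\psi(s)\,ds\le\Big(2+\frac3{\ln2}\Big)\ln(1+34\varphi).$$

This proves Eq.(11). The last assertion follows from $\ln(1+u)\le u$. ■

*Remark 1:* The second bound in Eq.(11) is the standard estimate for following the leader [5]. For $T\ge3$ it is at most $1/(n_c(\gamma-1))$ times Eq.(2). Theorem 1 is therefore never weaker than Eq.(2) when $\gamma\ge1+1/n_c$. The new content is the first bound.

### C. Fixed-Size and kernel settings

The choice $\Delta=d\ln(e+T/d)$ always satisfies Eq.(10), by the inequality of arithmetic and geometric means. So the guarantee of the log-determinant version exceeds that of the Gaussian version by at most a factor $\ln^{1/3}(e+T/d)$.

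For the log-determinant version, rule 3 is a smooth concave maximization with box constraints. Let $G(\alpha)$ have blocks $\sum_{s<t}\alpha_{s,i}g_{s,i}$. By the minimax theorem, $w^{(t)}=-\Gamma^{-1}G(\alpha)/(\lambda t)$, where $\alpha$ solves

$$\max_{\alpha\in[0,1]^{(t-1)\times n_c}}\ \sum_{s,i}\alpha_{s,i}b_{s,i}-\frac{G(\alpha)^T\Gamma^{-1}G(\alpha)}{2\lambda t}+\rho\sum_i\ln\det M_i(\alpha_{\cdot,i}).$$

By Sylvester's determinant identity this program involves only inner products. Its analysis does not use $d$, so it remains valid in a kernel feature space.

For example, take $m=1$ and $\lambda=1/T$, with $n_c$, $\gamma$ and $R$ fixed. With $d=\sqrt T$ Nyström features, the size used in [1] for $T$ examples, Theorem 1 gives regret $O(T^{5/6})$. For the exact RBF kernel of fixed bandwidth on a compact convex subset of $\mathbb R^{d_0}$, the left side of Eq.(10) is $O((\ln T)^{d_0+1})$ uniformly over the inputs [18, Thm. 5]. The regret is then $O(T^{2/3}(\ln T)^{(d_0+1)/3})$.

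*Remark 2:* Both versions cost more per round than a Pegasos step, and the analysis assumes exact minimizers. The log-determinant version solves one convex program of polynomial size per round. We make no running-time claim for the Gaussian version.

## V. Lower bound

We use the following case of the van Trees inequality.

*Lemma 5 (van Trees; see [19]):* Let $\theta$ have density $\nu^{-1}\cos^2(\pi\theta/(2\nu))$ on $[-\nu,\nu]$. Suppose an observation takes finitely many values, with positive probabilities that are smooth in $\theta$, and has Fisher information at most $\mathcal I$. Then every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge(\mathcal I+\pi^2/\nu^2)^{-1}$.

***Theorem 2:*** Let $d\ge2$, $\lambda>0$, $\gamma>1$ and $m,T\ge1$. Let $y\in\{-1,1\}^{n_c}$ satisfy $|\sum_iy_i|\le\gamma-1$. For every learner, possibly randomized, there is a distribution on examples with label $y$ and $\|x\|\le R$ with the following property. If each $\mathcal A_t$ consists of $m$ copies of an independent draw, then

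$$\mathbb E\,\mathcal R_T\ge\frac{n_cR^2}{4000\,\lambda(\gamma-1)}\,\ln\big(1+\varphi(d)\big).$$

A one-vs-rest label has $|\sum_iy_i|=n_c-2$. The hypothesis thus holds whenever $\gamma>n_c-1$, and Theorems 1 and 2 together prove Eq.(1).

*Proof:* Rescale so that $R=1$ and $\mu=a$, and write $\varphi=\varphi(d)$. Replace each $w_i$ by $y_iw_i$, so that every class has loss $(1-\langle w_i,x\rangle)_+$. Let $w^{[j]}\in\mathbb R^{n_c}$ collect the $j$-th coordinates of all classes, for $0\le j<d$. Then

$$r(w)=\frac12\sum_j\|w^{[j]}\|_Q^2,\qquad Q=aI+\lambda yy^T,\qquad\|u\|_Q^2=u^TQu .$$

By the hypothesis on $y$, the entries of $Q\mathbf 1$ lie in $[0,2a]$. Since $|\mathbf 1^Ty|\le\min\{\gamma-1,n_c\}$, the entries of

$$\zeta=Q^{-1}\mathbf 1=\frac1a\Big(\mathbf 1-\frac{\mathbf 1^Ty}{\gamma-1+n_c}\,y\Big)$$

lie in $[1/(2a),\,3/(2a)]$. In particular $\|\zeta\|_Q^2=\mathbf 1^T\zeta\ge n_c/(2a)$.

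*The distribution.* First let $a\le1/8$. Put $k=\min\{d-1,\lfloor1/(8a)\rfloor\}$ and $p_0=\sqrt{2ak}\le1/2$. Take $p\in[p_0,1/2]$, to be chosen below, and set $\nu=ak/(2p^2)\le1/4$. Draw $\theta_1,\dots,\theta_k$ independently from the prior of Lemma 5. Given $\theta$, an input is generated as follows.

- With probability $1-p$, it is $2p\,e_0$.
- With probability $p$, it is $(\omega e_j-e_0)/2$. Here $j$ is uniform on $\{1,\dots,k\}$, and $\omega=\pm1$ has conditional mean $\theta_j$.

Let $f_\theta$ be the expected objective. Dropping the positive part for inputs of the second kind gives the minorant

$$\underline f_\theta(w)=r(w)+\sum_i\Big[(1-p)\big(1-2pw_i^{[0]}\big)_++p+\frac p2w_i^{[0]}-\frac p{2k}\sum_{j=1}^k\theta_jw_i^{[j]}\Big].$$

It separates over the blocks $w^{[j]}$. Its minimizer $u$ is

$$u^{[0]}=\frac{\mathbf 1}{2p},\qquad u^{[j]}=\frac{p\theta_j}{2k}\,\zeta\quad(1\le j\le k),$$

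with all other blocks zero. For $j\ge1$ this is the minimization of a quadratic. At $u^{[0]}$, the smooth part has partial derivatives in $[p/2,\,p/2+a/p]\subseteq[0,p]$. Each hinge term there has subdifferential $[-2p(1-p),0]\supseteq[-p,0]$, so zero is a subgradient.

For $j\ge1$ we have $|u_i^{[j]}|\le3/(8p)<u_i^{[0]}$. The dropped positive parts therefore have positive arguments at $u$, and $f_\theta(u)=\underline f_\theta(u)$. Hence

$$f_\theta(w)-f_\theta(u)\ge\frac12\sum_{j=1}^k\|w^{[j]}-u^{[j]}\|_Q^2\ge\frac{n_cp^2}{16ak^2}\sum_{j=1}^k(\hat\theta_j-\theta_j)^2,$$

where $\frac{p\hat\theta_j}{2k}\zeta$ is the $Q$-orthogonal projection of $w^{[j]}$ onto the line spanned by $\zeta$.

*Estimation error.* One example has Fisher information $p/(k(1-\theta_j^2))\le2p/k$ about $\theta_j$, and $w^{(t)}$ depends on $t-1$ draws. Apply Lemma 5 conditionally on the other parameters and on the learner's randomness. Summing over $j$ and $t$ gives

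$$\mathbb E\mathcal R_T\ge\frac{n_cp^2}{16ak}\sum_{t=1}^T\frac1{2p(t-1)/k+\pi^2/\nu^2}\ge\frac{n_cp}{32a}\ln\Big(1+\frac{2p\nu^2T}{\pi^2k}\Big). \tag{12}$$

Put $\xi=(a^2kT)^{1/3}$. Since $2\pi^2<20$ and $\ln(1+s/20)\ge\frac1{20}\ln(1+s)$ for $s\ge0$, we get

$$\mathbb E\mathcal R_T\ge\frac{n_c}{640a}\,\Lambda,\qquad\Lambda=p\ln(1+\xi^3/p^3).$$

*Choice of $p$.* From $k\ge\min\{d/2,1/(16a)\}$ we have $\xi^3\ge\min\{\varphi^3,\varphi\}/16$. There are three cases.

- If $\xi<p_0$, take $p=p_0$. Then $\Lambda\ge\xi^3\ln(2)/p_0^2=aT\ln(2)/2\ge\varphi/3$.
- If $p_0\le\xi\le1/2$, take $p=\xi$. Here $\varphi\le2$, so $\varphi^3\le4\min\{\varphi^3,\varphi\}\le64\xi^3$. Then $\Lambda=\xi\ln2\ge\varphi/6$.
- If $\xi>1/2$, take $p=1/2$. Here $8\xi^3\ge\varphi/2$, so $\Lambda\ge\frac14\ln(1+\varphi)$.

In every case $\Lambda\ge\frac16\ln(1+\varphi)$, which gives the stated bound.

*The case $a>1/8$.* Use only the inputs $\omega e_1/2$, with $k=p=1$ and $\nu=1/4$. The comparator has the single nonzero block $u^{[1]}=\theta_1\zeta/2$. Its entries have absolute value below 2, so the hinge is again linear at $u$. The derivation of Eq.(12) applies and gives

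$$\mathbb E\mathcal R_T\ge\frac{n_c}{32a}\ln\Big(1+\frac T{80}\Big)\ge\frac{n_c}{2560a}\ln(1+\varphi).$$

In both cases the bound holds on average over $\theta$, and hence for some $\theta$. ■

*Remark 3:* For $n_c=2$, Eq.(2) stays bounded as $\gamma\downarrow1$. If $\gamma$ is close enough to 1 and $T$ is large, Theorem 2 shows that no learner achieves that regret. The analysis in [1] treats the objective as $\lambda$-strongly convex, whereas the modulus is $\lambda(\gamma-1)$. The factor $\gamma-1$ in Theorem 1 is therefore necessary.

## VI. Conclusion and future work

We determined the minimax regret of the SND objective up to universal constants, for all $d\ge2$ and the whole parameter range of [1]. Between the linear and logarithmic regimes, the regret grows as $n_c(dR^2T/(\lambda(\gamma-1)))^{1/3}$. A box-constrained modification of the SVM dual attains this rate up to the cube root of a logarithm, and it extends to kernels. We do not know whether the rate can be attained with a per-round cost independent of $T$. The sharp rate for $d=1$ is also left open.

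## References

[1] V. Jumutc and J. A. K. Suykens, "Multi-class supervised novelty detection," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 36, no. 12, 2014.

[2] S. Shalev-Shwartz, Y. Singer, and N. Srebro, "Pegasos: Primal estimated sub-gradient solver for SVM," in *Proc. ICML*, 2007.

[3] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

[4] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *Proc. COLT*, 2008.

[5] S. Shalev-Shwartz and S. M. Kakade, "Mind the duality gap: Logarithmic regret algorithms for online optimization," in *Proc. NIPS*, 2008.

[6] A. Rakhlin, O. Shamir, and K. Sridharan, "Making gradient descent optimal for strongly convex stochastic optimization," in *Proc. ICML*, 2012.

[7] P. Jain, D. Nagaraj, and P. Netrapalli, "Making the last iterate of SGD information theoretically optimal," in *Proc. COLT*, 2019.

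[8] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang, "From switching to dynamic regret: A simple reduction via unbiased random sequences," arXiv:2609.20968, 2026.

[9] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," in *Proc. NIPS*, 2010.

[10] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[11] E. Hazan, T. Koren, and K. Y. Levy, "Logistic regression: Tight bounds for stochastic and online optimization," in *Proc. COLT*, 2014.

[12] P. Gaillard and S. Gerchinovitz, "A chaining algorithm for online nonparametric regression," in *Proc. COLT*, 2015.

[13] A. R. Asadi and E. Abbe, "Chaining meets chain rule: Multilevel entropic regularization and training of neural networks," *J. Mach. Learn. Res.*, vol. 21, 2020.

[14] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

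[15] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Math. Program.*, vol. 73, 1996.

[16] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[17] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[18] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," in *Proc. ICML*, 2010.

[19] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
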